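# Reaching the edge: How far empirical half-space depth can be refined when the extreme value index is negative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value statistics makes it possible to estimate the half-space depth with small relative error at levels far below $1/n$. Einmahl, Li and Liu (2015) proved this for heavy tails in any dimension and, in dimension one, for extreme value indices $\gamma>-1/2$. We determine how far one can go in dimension $d\ge2$ when $\gamma=-1/\alpha$ is negative. We assume only that the support is bounded and that the probability within distance $t$ of the endpoint in direction $u$ is $c(u)t^\alpha(1+O(t^\beta))$, uniformly in $u$. We show that this condition on the projections forces the convex support to be positively curved and of class $C^s$ for all $s<2+2\beta$. It also forces $\gamma\ge-2/(d-1)$. For $\gamma>-2/(d-1)$ and given $\alpha,\beta$, we then prove that uniformly ratio consistent estimation of the depth down to level $n^{-\theta}$ is possible if and only if
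$$
\theta<\frac{\alpha(1+\beta)}{\alpha+\beta\min\{\alpha-(d-1)/2,\ 2\}}.
$$
The bound always exceeds one, so the univariate barrier at $\gamma=-1/2$ disappears in higher dimensions. There is instead a change of regime at $\gamma=-2/(d+3)$. At and beyond the bound, every estimator fails for some fixed distribution in the model.

## 1. Introduction

A depth function orders the points of $\mathbb R^d$ from the center of a distribution outward. Some of its uses, such as control charts with few false alarms, depend on the outermost part of this ordering, where there are almost no data. It is then important to know how small a depth can still be estimated.

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with law $P$, and let $\Theta$ be the unit sphere. The half-space depth of Tukey (1975) is
$$
D(x)=\inf_{u\in\Theta}\mathbb P(u^TX\ge u^Tx).
$$
Its empirical version $D_n$ is obtained by replacing $P$ with the empirical measure $P_n$. We call an estimator $T_n$ *ratio consistent down to level $\delta_n$* if
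$$
\mathcal L_n(T_n):=\sup_{x:\,D(x)\ge\delta_n}\left|\frac{T_n(x)}{D(x)}-1\right|\stackrel{p}{\to}0 .
$$
Since $D_n$ takes no values between $0$ and $1/n$, it is of no use for this purpose when $n\delta_n\to0$.

Einmahl, Li and Liu (2015), henceforth ELL, replaced the empirical tail of each projection by an extreme value estimate. They showed that the resulting refined depth is ratio consistent at levels with $n\delta_n\to0$. Their univariate theorem allows some negative extreme value indices. Their multivariate theorem requires regular variation, and hence a positive index, as does the work of He and Einmahl (2017) on extreme depth regions. Singha, Kratz and Vadlamani (2025) allow light tails, but study $D_n$ at levels with $n\delta_n\to\infty$. Nagy and Dvořák (2021) and Clémençon et al. (2026) reach beyond the data by introducing other depth functions.

The goal of this paper is to find the exact range of the refinement for bounded multivariate data, where the index $\gamma$ is negative. The univariate theory suggests a pessimistic answer. In dimension one, no level $n^{-\theta}$ with $\theta>1$ can be reached if $\gamma\le-1/2$, and the projections of the uniform distribution on a disc already have $\gamma=-2/3$.

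This suggestion turns out to be wrong. We impose the usual univariate tail condition on all projections, uniformly in the direction, and assume neither a density nor any regularity of the support. The projections must all come from one positive measure, and we prove that this forces their endpoint to be a smooth function of the direction. Neighboring directions can then be pooled. We construct an estimator that reaches every level $n^{-\theta}$ with $\theta$ below an explicit $\theta^*>1$, and prove that no estimator reaches $n^{-\theta^*}$. The lower bound covers all feasible negative indices except the smallest one, $-2/(d-1)$.

As an illustration, take the model of Section 2.2 with $\alpha=(d+1)/2$ and $\beta=1$. It contains the uniform distribution on every smooth convex body with positive curvature. The limiting exponents for this model are as follows.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
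| index $\gamma$ | $-2/3$ | $-1/2$ | $-2/5$ | $-1/3$ |
| exponent from the univariate theory | $1$ | $1$ | $10/9$ | $6/5$ |
| exact exponent $\theta^*$ | $6/5$ | $4/3$ | $10/7$ | $3/2$ |

The closest statistical work outside the depth literature concerns support estimation. Brunel (2019) bounds the Hausdorff error of the data hull by a multiple of $(\log n/n)^{1/\alpha}$ when caps of height $t$ have probability at least of order $t^\alpha$. That accuracy does not suffice below level $1/n$. Faster rates are known when a smooth boundary and a regular density near it are *assumed*; see Härdle, Park and Tsybakov (1995) and Hall, Nussbaum and Stern (1997). In one of our two regimes, $\theta^*/\alpha$ is the familiar boundary exponent for smoothness $2+2\beta$. Here that smoothness has to be derived from the projections, and the lower bound has to respect the tail condition in every direction and at every scale.

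Section 2 contains the estimator and the main results. Section 3 gives a consequence for process control, and Section 4 some concluding remarks. The proofs are collected in Section 5.

## 2. Methodology and main results

### 2.1. Dimension one

We first recall the univariate situation. Suppose $X$ has a finite right endpoint $h$ and that, as in Hall (1982),
$$
\mathbb P(X\ge h-t)=ct^\alpha\bigl(1+O(t^\beta)\bigr),\qquad t\downarrow0, \tag{1}
$$
with a similar left tail. The extreme value index is $\gamma=-1/\alpha$, and $\beta$ corresponds to the second-order parameter $\rho=-\beta/\alpha$.

For $\gamma<0$, Theorem 1 of ELL uses $k$ upper order statistics and requires $n\delta_n\to0$ and
$$
k^{-1/2}\bigl(k/(n\delta_n)\bigr)^{1/\alpha}\to0 .
$$
When the remainder in (1) has exact order $t^\beta$, their bias condition allows $k$ up to order $n^{2\beta/(\alpha+2\beta)}$. For $\alpha>2$ this gives the levels $n^{-\theta}$ with $\theta<\alpha(1+\beta)/(\alpha+2\beta)$.

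For $\alpha\le2$ the two requirements are incompatible, for a classical reason; cf. Ibragimov and Has'minskii (1981). Take a density that is proportional to $t^{\alpha-1}$ at small distance $t$ from either endpoint, and smooth and positive in between. A shift by $\varepsilon$ has squared Hellinger distance $O(\varepsilon^\alpha\log(1/\varepsilon))$. Thus a shift by $n^{-\theta/\alpha}$ with $\theta>1$ cannot be detected, although it changes depths of order $n^{-\theta}$ by a constant factor. The univariate exponent is therefore
$$
\theta_1=\frac{\alpha(1+\beta)}{\alpha+\beta\min(\alpha,2)} .
$$

### 2.2. Higher dimensions

From now on $d\ge2$. Let $P$ have compact support with convex hull $K$, and let
$$
h(\xi)=\max_{x\in K}\xi^Tx,\qquad \xi\in\mathbb R^d .
$$
For $u\in\Theta$, $h(u)$ is the right endpoint of $u^TX$. The cap of height $t$ in direction $u$ is
$$
K(u,t)=\{x\in K:u^Tx\ge h(u)-t\}.
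$$
For $\alpha,\beta>0$ and $L\ge1$, let $\mathcal P(\alpha,\beta,L)$ consist of all $P$ such that $K$ has diameter at most $L$ and, for some function $c:\Theta\to[1/L,L]$,
$$
\bigl|P(K(u,t))-c(u)t^\alpha\bigr|\le Lt^{\alpha+\beta}\qquad\text{for all }u\in\Theta,\ t>0. \tag{2}
$$
This is (1), uniformly in the direction. No continuity of $c$ is assumed. Write $\mathcal P(\alpha,\beta)=\bigcup_L\mathcal P(\alpha,\beta,L)$ and
$$
m=\frac{d-1}2,\qquad a=\alpha-m .
$$

**Theorem 1.** *Let $d\ge2$ and $P\in\mathcal P(\alpha,\beta,L)$.*

(i) *There are $0<r_1\le r_2<\infty$, depending only on $\alpha,\beta,L$, such that $h-r_1\|\cdot\|$ and $r_2\|\cdot\|-h$ are convex.*

(ii) *For every $s<2+2\beta$, $h$ belongs to the Hölder class $C^s$ on $\{1/2\le\|\xi\|\le2\}$. If $0\in K$, its norm is bounded in terms of $d,\alpha,\beta,L,s$.*

(iii) *We have $a\ge0$, that is, $\gamma\ge-2/(d-1)$.*

In geometric terms, $\partial K$ is a $C^s$ hypersurface whose principal radii of curvature lie in $[r_1,r_2]$.

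**Remark 1.** Both numbers in the theorem are sharp. For all $a>0$ and $\beta>0$, the proof of Theorem 3 constructs members of $\mathcal P(\alpha,\beta)$ whose boundary is not $C^s$ for any $s>2+2\beta$. The uniform distribution on the sphere has $a=0$ and $\beta=1$.

**Remark 2.** Let $K$ be a smooth convex body with positive curvature, and let $a>0$. Any density on $K$ that near the boundary equals $\operatorname{dist}(x,\partial K)^{a-1}$ times a smooth positive function satisfies (2) with $\beta=1$; see Lemma 4. This explains the meaning of $a$.

**Remark 3.** Theorem 1 is an analogue, for caps, of the result of David, Kenig and Toro (2001) that Hölder control of the mass of small balls, under a flatness condition, makes the support smooth. Rescaling to a paraboloid is also familiar from Caffarelli (1990). Our proof does not use these results. It works with the Laplace transform of $P$.

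We now define the estimator. Let $W_j(u)$ be the $j$th largest of $u^TX_1,\dots,u^TX_n$, and set
$$
k=\bigl\lceil n(\log n/n)^{\alpha/(\alpha+2\beta)}\bigr\rceil .
$$
Following Pickands (1975), define $\hat\alpha_u$ by
$$
2^{1/\hat\alpha_u}=\frac{W_{2k}(u)-W_{4k}(u)}{W_k(u)-W_{2k}(u)} .
$$
The endpoint is estimated in one of two ways. If $a\ge2$, each direction is treated separately:
$$
\hat h(u)=W_k(u)+\frac{W_k(u)-W_{2k}(u)}{2^{1/\hat\alpha_u}-1}. \tag{3}
$$

If $a<2$, directions are pooled. Let $h_n(\xi)=\max_i\xi^TX_i$, let $B_u$ be the unit ball of $u^\perp$, and put
$$
b=\bigl((\log n)^2/n\bigr)^{1/(2\alpha+2a\beta)} .
$$
Consider the polynomials $\pi$ on $u^\perp$ of degree at most $2+2\beta$ such that
$$
\pi(v)\ge h_n(u+bv)\qquad\text{for all }v\in B_u. \tag{4}
$$
Let $\hat\pi$ minimize $\int_{B_u}\pi$ among them, taking the smallest $\hat\pi(0)$ in case of ties, and set $\hat h(u)=\hat\pi(0)$. This is the local polynomial envelope used in boundary regression by Jirak, Meister and Reiß (2014) and Drees, Neumeyer and Selk (2019), applied here to the support function of the data hull.

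Finally, estimate $p_u(w)=\mathbb P(u^TX\ge w)$ by
$$
\hat p_u(w)=\begin{cases}P_n\{x:u^Tx\ge w\},& w\le W_k(u),\\[1mm] \dfrac kn\left(\dfrac{(\hat h(u)-w)_+}{\hat h(u)-W_k(u)}\right)^{\hat\alpha_u},& w>W_k(u),\end{cases}
$$
and define
$$
\widehat R_n(x)=\inf_{u\in\Theta}\hat p_u(u^Tx).
$$
This is the construction of ELL, with the scale estimator expressed through $\hat h$. If for some $u$ a formula is undefined, or $\hat\alpha_u\le0$, or $\hat h(u)\le W_k(u)$, we put $\widehat R_n=D_n$.

To state the results, write
$$
\kappa=\min(a,2),\qquad \theta^*=\frac{\alpha(1+\beta)}{\alpha+\kappa\beta},\qquad
\delta_n^*=\begin{cases}(\log n/n)^{\theta^*},&a\ne2,\\ n^{-\theta^*},&a=2.\end{cases}
$$
Since $\kappa<\alpha$, we have $\theta^*>1$.

**Theorem 2.** *Let $d\ge2$, $a\ge0$ and $\beta>0$. Assume either that $\delta_n\ge n^{-\theta}$ for some $\theta<\theta^*$, or that $a>2$ and $\delta_n/\delta_n^*\to\infty$. Then, for all $L$ and $\varepsilon>0$,*
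$$
\sup_{P\in\mathcal P(\alpha,\beta,L)}\mathbb P\bigl(\mathcal L_n(\widehat R_n)>\varepsilon\bigr)\to0\qquad\text{as }n\to\infty .
$$

### 2.3. The limit of any refinement

The consistency theorems of ELL concern a fixed distribution. The following converse is of the same kind.

**Theorem 3.** *Let $d\ge2$, $a>0$ and $\beta>0$, and assume $\liminf_n\delta_n/\delta_n^*<\infty$. There are $L$ and $\varepsilon>0$ such that, for every sequence of estimators $T_n$, some $P\in\mathcal P(\alpha,\beta,L)$ not depending on $n$ satisfies*
$$
\limsup_{n\to\infty}\mathbb P\bigl(\mathcal L_n(T_n)\ge\varepsilon\bigr)\ge\tfrac12 .
$$

Theorems 2 and 3 together give the range exactly.

**Corollary 1.** *Let $d\ge2$, $a>0$ and $\beta>0$. An estimator that is ratio consistent down to level $n^{-\theta}$ for every $P\in\mathcal P(\alpha,\beta)$ exists if and only if $\theta<\theta^*$. If $a>2$, an arbitrary sequence of levels $\delta_n$ is attainable in this sense if and only if $\delta_n/\delta_n^*\to\infty$.*

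**Remark 4.** The condition $a\ge2$ means $\gamma\ge-2/(d+3)$. In this case $\theta^*=\theta_1$, so fitting one projection at a time, as ELL do, gives the best exponent. For smaller $\gamma$ we have $\theta^*>\theta_1$. The gain comes from Theorem 1(i): a window of directions of radius $b$ contains of order $(b^2/t)^m$ disjoint caps of height $t$, and each may hold an observation very close to the boundary.

**Remark 5.** Let $a>0$. As $\beta\downarrow0$, $\theta^*$ decreases to $1$. Hence no level $n^{-\theta}$ with $\theta>1$ is attainable if (2) is assumed without a rate. As $\beta\to\infty$, $\theta^*$ increases only to $\alpha/\kappa$. For heavy tails, in contrast, ELL reach levels below every power of $n$ when $k$ grows polynomially.

## 3. Impact on statistical process control

A depth-based control chart signals when a new observation has small depth; see Liu (1995). ELL observed that a chart based on $D_n$ signals everywhere outside the data hull, which inflates its false alarm rate. In our model both this effect and its repair can be quantified.

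**Corollary 2.** *Let $d\ge2$, $a>0$ and $P\in\mathcal P(\alpha,\beta)$. The expected probability outside the data hull is at least a constant times $n^{-a/\alpha}$. If $\delta_n=n^{-\theta}$ with $1<\theta<\theta^*$, then for every $\varepsilon\in(0,1)$, with probability tending to one,*
$$
\{D\ge(1+\varepsilon)\delta_n\}\subset\{\widehat R_n\ge\delta_n\}\subset\{D\ge(1-\varepsilon)\delta_n\},
$$
*and $P\{x:\widehat R_n(x)<\delta_n\}$ lies between two positive constant multiples of $n^{-\theta a/\alpha}$.*

For the uniform distribution on a smooth, positively curved planar convex body, the expected false alarm rate of the empirical chart is thus at least of order $n^{-2/3}$. The refined chart follows the true depth contours down to false alarm rates $n^{-r}$, for any $r<4/5$.

## 4. Concluding remarks

For a negative index, the univariate tail condition has stronger consequences in dimension $d\ge2$ than in dimension one. It determines the regularity of the support, and this regularity in turn fixes how far the depth can be extrapolated. Uniformity in the direction is essential to our argument. By Theorem 1, it excludes all distributions whose convex support is a polytope.

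Several finer questions are not settled here. For $0<a\le2$ we determine the exponent, but not the logarithmic factor in the threshold. For $a=0$ we prove only the upper bound. The tuning sequences $k$ and $b$, and the choice between (3) and (4), depend on $\alpha$ and $\beta$. Finally, the constants in Theorem 1 come from a compactness argument and are not explicit.

## 5. Proofs

Constants in $O(\cdot)$ and $\asymp$ are uniform over $\mathcal P(\alpha,\beta,L)$ and over directions. "Smooth" means $C^\infty$, and probabilities are outer probabilities where necessary. The model is invariant under rigid motions, and (2) gives $P(K(u,t))\asymp t^\alpha$ for $0<t\le1$.

For the proof of Theorem 1 we need three lemmas. Write $M(\xi)=\mathbb Ee^{\xi^TX}$ and $\Lambda=\log M$.

**Lemma 1.** *For $\xi=\lambda u$ with $u\in\Theta$ and $\lambda\ge1$,*
$$
\Lambda(\xi)=h(\xi)-\alpha\log\lambda+\log\bigl(\Gamma(\alpha+1)c(u)\bigr)+O(\lambda^{-\beta}), \tag{5}
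$$
$$
h(\xi)=\Lambda(2\xi)-\Lambda(\xi)+\alpha\log2+O(\lambda^{-\beta}). \tag{6}
$$
*Over $\mathcal P(\alpha,\beta,L)$, the functions $\log c$ are equicontinuous and the widths $h(u)+h(-u)$ are bounded away from zero.*

**Proof.** By (2),
$$
e^{-h(\xi)}M(\xi)=\int_0^\infty\lambda e^{-\lambda t}P(K(u,t))\,dt=\Gamma(\alpha+1)c(u)\lambda^{-\alpha}+O(\lambda^{-\alpha-\beta}).
$$
This gives (5) for large $\lambda$. For bounded $\lambda$, use that the left side lies in $[e^{-\lambda L},1]$. Subtracting (5) at $\xi$ from (5) at $2\xi$ gives (6).

For fixed $\lambda$, the function $u\mapsto\Lambda(\lambda u)-h(\lambda u)$ is $2\lambda L$-Lipschitz. Hence (5) implies the equicontinuity. A width $w$ satisfies $1\le L(w^\alpha+w^{\alpha+\beta})$ by (2). ∎

In the next two lemmas $d=2$. Put $\bar h(\vartheta)=h(\cos\vartheta,\sin\vartheta)$ and, for $0<\omega<\pi/2$,
$$
\Delta_\omega(\vartheta)=\bar h(\vartheta+\omega)+\bar h(\vartheta-\omega)-2\cos(\omega)\,\bar h(\vartheta).
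$$
This quantity is nonnegative by sublinearity of $h$, and is unchanged by translations of $P$.

We say that $P$ is in *standard position* if $0\in K$ and $h(1,0)=0$. Then $h\ge0$ and $\Delta_\omega(0)\le2L\omega$. A rigid motion turns any given angle into $0$ and puts $P$ in standard position.

**Lemma 2.** *Consider a sequence of distributions in $\mathcal P(\alpha,\beta,L)$ in standard position, and numbers $\omega_N\to0$. Suppose that the $N$th distribution satisfies $t_N:=\Delta_{\omega_N}(0)/2>0$ and*
$$
\Delta_{\omega_N}(l\omega_N)\le2^{|l|}\Delta_{\omega_N}(0)\qquad\text{for all }l\in\mathbb Z. \tag{7}
$$
*Using its $h$ and $M$, define*
$$
\psi_N(w)=\frac{h(1,\omega_Nw)}{t_N},\qquad \mathcal M_N(\sigma,w)=\frac{M(\sigma/t_N,\ \omega_Nw/t_N)}{M(1/t_N,\ 0)} .
$$
*Then $\psi_N(w)\to w^2$ locally uniformly on $\mathbb R$, and $\mathcal M_N(\sigma,w)\to\sigma^{-\alpha}e^{w^2/\sigma}$ locally uniformly on $\Omega=\{(\sigma,w)\in\mathbb C^2:\operatorname{Re}\sigma>0\}$.*

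**Proof.** We have $\bar h(\pm\omega_N)\le2t_N$. Since $\bar h\ge0$,
$$
\bar h((l\pm1)\omega_N)\le2\bar h(l\omega_N)+\Delta_{\omega_N}(l\omega_N).
$$
By (7) and induction, the quantity
$$
\bar h(l\omega_N)/t_N=\cos(l\omega_N)\,\psi_N\bigl(\tan(l\omega_N)/\omega_N\bigr) \tag{8}
$$
is bounded in $N$ for each $l$. The $\psi_N$ are convex and nonnegative, so they are locally bounded. Every subsequence therefore has a further subsequence converging locally uniformly to a finite function $\psi\ge0$ with $\psi(0)=0$ and $\psi(1)+\psi(-1)=2$. It suffices to prove the assertions along such a subsequence.

Since $t_N\to0$, (5) and the equicontinuity of $\log c$ give
$$
\mathcal M_N(\sigma,w)\to\sigma^{-\alpha}\exp\{\sigma\psi(w/\sigma)\} \tag{9}
$$
locally uniformly for real $\sigma>0$ and real $w$. Each $\mathcal M_N$ is entire. Because $P$ is a positive measure,
$$
|\mathcal M_N(\sigma,w)|\le\mathcal M_N(\operatorname{Re}\sigma,\operatorname{Re}w). \tag{10}
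$$
By Montel's theorem and the identity theorem, $\mathcal M_N$ converges locally uniformly on $\Omega$ to a holomorphic function $\mathcal M$, which also satisfies (10).

For every positive integer $j$, (9) yields
$$
\mathcal M(1,w)=\bigl[j^{-\alpha}\mathcal M(1/j,w/j)\bigr]^j ,
$$
first for real and then for complex $w$. The order of a zero of $\mathcal M(1,\cdot)$ would be divisible by every $j$, so there are no zeros. Thus $\psi=\log\mathcal M(1,\cdot)$ extends to an entire function, and $\mathcal M$ equals the right side of (9) throughout $\Omega$.

Let $\operatorname{Im}z>0$ and $\lambda>0$. Take $\sigma=i\lambda/z$ and $w=i\lambda$, so that $\operatorname{Re}\sigma=\lambda\operatorname{Im}z/|z|^2>0$. Then (10) gives $|\mathcal M(\sigma,w)|\le(\operatorname{Re}\sigma)^{-\alpha}$, that is,
$$
-\lambda\operatorname{Im}\frac{\psi(z)}z\le\alpha\log\frac{|z|}{\operatorname{Im}z}.
$$
Letting $\lambda\to\infty$, we see that the entire function $g(z)=\psi(z)/z$ has nonnegative imaginary part in the upper half-plane. Its Taylor coefficients $g_l$ are real, so for $l\ge1$ and $r>0$,
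$$
g_lr^l=\frac2\pi\int_0^\pi\operatorname{Im}g(re^{i\vartheta})\sin(l\vartheta)\,d\vartheta .
$$
Since $|\sin l\vartheta|\le l\sin\vartheta$ on $[0,\pi]$, we obtain $|g_l|r^l\le lg_1r$ for all $r$. Hence $g_l=0$ for $l\ge2$. Finally, $\psi\ge0$ on $\mathbb R$ gives $g_0=0$, and $\psi(1)+\psi(-1)=2$ gives $g_1=1$. ∎

**Lemma 3.** *Let $\omega_j=2\pi2^{-j}$. There is $j_0$, depending only on $\alpha,\beta,L$, such that $\Delta_{\omega_j}(\vartheta)\asymp\omega_j^2$ for all $j\ge j_0$ and all $\vartheta$.*

**Proof.** We first show that (7) holds automatically for small steps. Given $P$ and $\omega$, call $\vartheta$ *bad* if
$$
\min\{\Delta_\omega(\vartheta-\omega),\Delta_\omega(\vartheta+\omega)\}<\tfrac12\Delta_\omega(\vartheta).
$$
Suppose bad angles exist for a sequence of distributions and steps $\omega\to0$. For each of them, choose a bad angle at which $\Delta_\omega$ is at least half its supremum over all bad angles. Move this angle to $0$, in standard position. Note that $\Delta_\omega(0)>0$.

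Let $l\ge1$. If $l\omega$ is bad, then $\Delta_\omega(l\omega)\le2\Delta_\omega(0)$. If it is not bad, then $\Delta_\omega(l\omega)\le2\Delta_\omega((l-1)\omega)$. Induction, and the same argument for negative $l$, give (7). By Lemma 2 and (8), $2\bar h(l\omega)/\Delta_\omega(0)\to l^2$, and so $\Delta_\omega(\pm\omega)/\Delta_\omega(0)\to1$. This contradicts the badness of $0$.

Thus there are no bad angles once $\omega$ is small enough, uniformly in $P$. Consequently,
$$
\Delta_\omega(\vartheta+l\omega)\le2^{|l|}\Delta_\omega(\vartheta)\qquad\text{for all }\vartheta\text{ and }l. \tag{11}
$$
Moreover,
$$
\sum_{l=1}^{2^j}\Delta_{\omega_j}(\vartheta+l\omega_j)=2(1-\cos\omega_j)\sum_{l=1}^{2^j}\bar h(\vartheta+l\omega_j),
$$
and the last sum is a sum of $2^{j-1}$ widths. By Lemma 1 and (11), for each fixed large $j$, $\Delta_{\omega_j}(\vartheta)$ is bounded away from zero uniformly in $P$ and $\vartheta$.

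We now compare successive scales. Fix $P$ and $\vartheta$, move $\vartheta$ to $0$ in standard position, and define $t_j$, $\psi_j$ and $\mathcal M_j$ as in Lemma 2 with step $\omega_j$. By (11), that lemma applies to any sequence of distributions and angles. Its conclusions therefore hold uniformly in $P$ and $\vartheta$ as $j\to\infty$. In particular,
$$
G_j(w):=\log\frac{2^\alpha\mathcal M_j(2,2w)}{\mathcal M_j(1,w)}\to w^2\qquad\text{in }C^3[-1,1].
$$
By (6) and $t_j\le L\omega_j$, we have $\psi_j=G_j+O(2^{-j\beta})$ on $[-1,1]$. Also $\psi_{j+1}(w)=(t_j/t_{j+1})\psi_j(w/2)$, whence $t_j/t_{j+1}\to4$. It follows that
$$
e_j(w)=G_{j+1}(w)-\frac{t_j}{t_{j+1}}G_j(w/2)
$$
is $O(2^{-j\beta})$ on $[-1,1]$ and has a bounded third derivative there. Taylor's formula gives
$$
|e_j''(0)|\le4\eta^{-2}\|e_j\|_\infty+\eta\|e_j'''\|_\infty,\qquad 0<\eta\le1,
$$
so $e_j''(0)=O(2^{-j\beta/3})$. The numbers $q_j=4^jt_jG_j''(0)$ therefore satisfy
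$$
\frac{q_j}{q_{j+1}}=1-\frac{e_j''(0)}{G_{j+1}''(0)}=1+O(2^{-j\beta/3}).
$$
These errors are summable. For a sufficiently large fixed $j_0$ and all $j\ge j_0$, we conclude that $4^jt_j\asymp q_j\asymp q_{j_0}\asymp1$. ∎

**Proof of Theorem 1.** (i) First let $d=2$. As $j\to\infty$, $\Delta_{\omega_j}/\omega_j^2$ converges to $\bar h''+\bar h$ in the sense of distributions. By Lemma 3,
$$
r_1\le\bar h''+\bar h\le r_2
$$
for suitable positive constants. A continuous, positively homogeneous function on the plane is convex exactly when its restriction $f$ to the circle satisfies $f''+f\ge0$ in this sense. This proves (i) for $d=2$.

For general $d$, the orthogonal projection of $P$ on any two-dimensional subspace satisfies (2) with the same constants. Its support function is the restriction of $h$. Any two vectors lie in such a subspace, so (i) follows.

(ii) Assume $0\in K$. The convex functions $h$ and $r_2\|\cdot\|-h$ have a sum that is differentiable away from $0$, so both are differentiable there. Their convexity yields
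$$
0\le h(\xi+\eta)-h(\xi)-\eta^T\nabla h(\xi)\le\frac{r_2\|\eta\|^2}{2\|\xi\|},\qquad \xi\ne0. \tag{12}
$$
For $\|\xi\|\ge4$ and $\|\eta\|\le\|\xi\|^{1/2}$, (5) and (12) give
$$
\Lambda(\xi+\eta)-\Lambda(\xi)-\eta^T\nabla h(\xi)=O(1).
$$
Thus, under the tilted law $e^{\xi^Tx}P(dx)/M(\xi)$, the vector $\|\xi\|^{1/2}(X-\nabla h(\xi))$ has a moment generating function that is uniformly bounded on the unit ball. Its moments and cumulants of each fixed order are then bounded. Hence
$$
\nabla^l\Lambda(\xi)=O(\|\xi\|^{-l/2})\qquad\text{for each }l\ge2 .
$$

For $\lambda\ge8$ define, on the shell $\{1/2\le\|\xi\|\le2\}$,
$$
H_\lambda(\xi)=\lambda^{-1}\{\Lambda(2\lambda\xi)-\Lambda(\lambda\xi)+\alpha\log2\}.
$$
Then $H_\lambda-h=O(\lambda^{-1-\beta})$ by (6), and $\nabla^lH_\lambda=O(\lambda^{l/2-1})$. For $0<s<l$, the standard interpolation inequality
$$
\|g\|_{C^s}\le C\|g\|_\infty^{1-s/l}\bigl(\|g\|_\infty+\|\nabla^lg\|_\infty\bigr)^{s/l}
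$$
gives
$$
\|H_{2\lambda}-H_\lambda\|_{C^s}=O\bigl(\lambda^{-1-\beta+s/2+s\beta/l}\bigr).
$$
If $s<2+2\beta$, the exponent is negative for large $l$. Summing over $\lambda=8,16,32,\dots$ proves (ii).

(iii) Suppose $x\in K(u,t)\cap K(v,t)$. By (i),
$$
h(u)+h(v)-2t\le h(u+v)\le h(u)+h(v)-r_1(2-\|u+v\|).
$$
Since $2-\|u+v\|\ge\|u-v\|^2/4$, we conclude that
$$
K(u,t)\cap K(v,t)=\varnothing\qquad\text{if }\|u-v\|^2>8t/r_1. \tag{13}
$$
Hence there are at least of order $t^{-m}$ disjoint caps of height $t$, each with probability of order $t^\alpha$. Letting $t\downarrow0$ gives $\alpha\ge m$. ∎

**Proof of Theorem 2.** The estimator is translation equivariant, so we may assume $0\in K$. We use the relative Vapnik–Chervonenkis inequality; see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1. It implies that, with probability at least $1-1/n$, all closed half-spaces $H$ satisfy
$$
|P_n(H)-P(H)|\le C_d\sqrt{\max\{P_n(H),P(H)\}\log n/n}. \tag{14}
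$$
We work on this event.

Put $\tau=(\log n/n)^{1/(\alpha+2\beta)}$, so that $k/n\asymp\tau^\alpha$ and $(\log n/k)^{1/2}\asymp\tau^\beta$. By (2) and (14),
$$
P_n(K(u,t))=c(u)t^\alpha\bigl(1+O(\tau^\beta)\bigr)\qquad\text{for }t\asymp\tau.
$$
Let $t_u=(k/(nc(u)))^{1/\alpha}\asymp\tau$. Inverting the last relation gives
$$
h(u)-W_{jk}(u)=j^{1/\alpha}t_u\bigl(1+O(\tau^\beta)\bigr),\qquad j=1,2,4. \tag{15}
$$
Hence $\hat\alpha_u=\alpha+O(\tau^\beta)$, and the estimator (3) satisfies
$$
\sup_u|\hat h(u)-h(u)|=O(\tau^{1+\beta}). \tag{16}
$$

Next let $a<2$, and consider the estimator defined through (4). For a polynomial $g$ of the permitted degree, let $\|g\|_1$ be the average of $|g|$ over $B_u$. There is $C_0\ge1$ such that the supremum norm and the Lipschitz constant of $g$ on $B_u$ are at most $C_0\|g\|_1$. Put $\eta=1/(8C_0)$ and $t=b^{2+2\beta}$.

By (13), every ball in $\Theta$ of radius $\eta b/4$ contains at least of order $(b^2/t)^m$ directions whose caps of height $t$ are disjoint. The total probability of these caps is at least a constant times
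$$
b^{2m}t^a=b^{2\alpha+2a\beta}=(\log n)^2/n .
$$
Apply a union bound over an $\eta b/4$-net of $\Theta$, which has polynomially many points. With probability tending to one, uniformly in $P$, every ball in $\Theta$ of radius $\eta b/2$ then contains a direction $u'$ with $h_n(u')\ge h(u')-t$.

For small $b$, the image under $v\mapsto(u+bv)/\|u+bv\|$ of any ball of radius $\eta$ inside $B_u$ contains such a ball of $\Theta$. Therefore, for every $u$, each point of $B_u$ is within $2\eta$ of some $v\in B_u$ with
$$
h_n(u+bv)\ge h(u+bv)-2t. \tag{17}
$$

Fix $s\in(2,2+2\beta)$. By Theorem 1(ii), there is a Taylor polynomial $\pi_0$ with $|h(u+bv)-\pi_0(v)|\le C_1b^s$ on $B_u$. Since $h_n\le h$, the polynomial $\pi_0+C_1b^s$ satisfies (4). It follows that
$$
g=\hat\pi-\pi_0+(C_1+2)b^s
$$
has average at most $(2C_1+2)b^s$. It is also nonnegative wherever (17) holds, so $g\ge-2\eta C_0\|g\|_1$ on $B_u$. Consequently,
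$$
\|g\|_1\le(2C_1+2)b^s+4\eta C_0\|g\|_1 .
$$
As $4\eta C_0=1/2$, we get $\|g\|_1=O(b^s)$, and hence
$$
\sup_u|\hat h(u)-h(u)|=O(b^s)\qquad\text{for every }s<2+2\beta. \tag{18}
$$

Under either assumption on $\delta_n$, (16) for $a\ge2$ and (18) for $a<2$ show that $\sup_u|\hat h(u)-h(u)|$ is both $o(\delta_n^{1/\alpha})$ and $o(\tau)$. In particular, the formulas defining $\widehat R_n$ apply. We claim that
$$
\sup_{u,w:\ p_u(w)\ge\delta_n}\left|\frac{\hat p_u(w)}{p_u(w)}-1\right|\to0. \tag{19}
$$
For $w\le W_k(u)$ this follows from (14), since then $\hat p_u(w)\ge k/n$.

For $w>W_k(u)$, put $t=h(u)-w$. Then $t=O(\tau)$, and $t$ is at least a constant times $\delta_n^{1/\alpha}$. Hence
$$
\hat h(u)-w\sim t,\qquad \hat h(u)-W_k(u)\sim t_u,\qquad (\hat\alpha_u-\alpha)\log(t/t_u)=O(\tau^\beta\log n)\to0 .
$$
Thus, uniformly,
$$
\hat p_u(w)\sim\frac kn\Bigl(\frac t{t_u}\Bigr)^\alpha=c(u)t^\alpha\sim p_u(w),
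$$
which proves (19). If $D(x)\ge\delta_n$, then $p_u(u^Tx)\ge\delta_n$ for all $u$. Taking infima over $u$ completes the proof. ∎

For Theorem 3 we must move the boundary without violating (2). The following form of Laplace's method allows this.

**Lemma 4.** *Let $\varrho$ and $g$ be smooth, and let $a>0$. Suppose $K=\{\varrho\ge0\}$ is convex, $\nabla\varrho\ne0$ on $\partial K$, and $\partial K$ has positive curvature. For $p\in\partial K$, let $\ell_p$ be a nonconstant affine function, depending smoothly on $p$, that vanishes at $p$ and is nonnegative on $K$. Then, for $p$ in a compact set and small $t$,*
$$
\int_{K\cap\{\ell_p\le t\}}\varrho^{a-1}g=t^{a+m}B(p,\sqrt t),
$$
*where $B$ is smooth and even in its second argument. Moreover, $B(p,0)=b_a(p)g(p)$, where $b_a$ is smooth, positive and independent of $g$. If the data depend smoothly on a parameter, so do $B$ and $b_a$.*

**Proof.** Near $p$ use coordinates $(x,\varrho)$, where $x$ is a coordinate on $\partial K$. Then
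$$
\ell_p(x,\varrho)=\ell_p(x,0)+\varrho\,e_p(x,\varrho)
$$
with $e_p$ smooth and positive. Put $z=\varrho e_p$. The function $\ell_p(\cdot,0)$ has a nondegenerate minimum at $p$. The Morse lemma with parameters therefore provides coordinates $w$ in which $\ell_p(x,0)=\|w\|^2$.

In the coordinates $(w,z)$ the integrand is $z^{a-1}J_p\,g$, with $J_p$ smooth and positive. Rescaling gives the assertion, with
$$
B(p,r)=\int_{z\ge0,\ \|w\|^2+z\le1}z^{a-1}(J_p\,g)(rw,r^2z)\,dw\,dz .
$$
Evenness follows from the substitution $w\mapsto-w$. ∎

By the lemma, the mass of a cap has an expansion $t^\alpha\{B_0(p)+B_1(p)t+B_2(p)t^2+\cdots\}$. Suppose we add $g_j\varrho^j$ to $g$, where $g_j$ is smooth and
$$
g_j=-B_j/b_{a+j}\quad\text{on }\partial K. \tag{20}
$$
By the lemma with $a+j$ in place of $a$, this removes $B_j$ and leaves the lower coefficients unchanged. We can therefore remove $B_1,\dots,B_{J-1}$ in turn, where $J=\lceil\beta\rceil$.

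**Proof of Theorem 3.** Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, and put $z=y-\|x\|^2/2$. Let $f_*=z^{a-1}$ for $z>0$, and $f_*=0$ otherwise. Raising any tangent plane of the paraboloid $\{z=0\}$ by $t$ cuts off $f_*$-mass exactly $c_*t^\alpha$, for a constant $c_*$. The affine maps
$$
A_{v,\tau}(x,y)=\bigl(v+\sqrt\tau x,\ \|v\|^2/2+\sqrt\tau\,v^Tx+\tau y\bigr)
$$
preserve the paraboloid. They multiply vertical distances by $\tau$ and $f_*$-masses by $\tau^\alpha$.

*Step 1: a compactly supported starting point.* Choose a smooth function $q$ with $q(y)=y$ for $y\le3$, $q''<0$ on $(3,\infty)$, and $q(y)\to-\infty$ as $y\to\infty$. Put $\varrho=q(y)-\|x\|^2/2$. Then $K_0=\{\varrho\ge0\}$ is a smooth convex body with positive curvature.

Start from $g=1$ and apply (20) for $j=1,\dots,J-1$. Extend each $g_j$ constantly along normals, and cut it off in a thin neighborhood of $\partial K_0$. By induction, the $g_j$ vanish on $\partial K_0\cap\{y<3\}$, since small caps there have exact power masses. If the neighborhood is thin enough, then $g\ge1/2$ on $K_0$ and $g=1$ on $\{y\le2\}$.

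The function $F_0=\varrho^{a-1}g\,1_{K_0}$ thus equals $f_*$ on $\{y\le2\}$. After normalization it is a density satisfying (2).

*Step 2: one indentation.* Let $\chi:\mathbb R^{d-1}\to[0,1]$ be smooth, compactly supported in $\{\|x\|<1\}$, and equal to $1$ on $\{\|x\|\le1/2\}$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For small $\epsilon$ put
$$
\varrho_\epsilon=z-\epsilon\chi(x)\zeta(z),\qquad
f_\epsilon=\varrho_\epsilon^{\,a-1}\Bigl(1+\zeta(z)\sum_{j=1}^{J-1}g_j(\epsilon,x)\varrho_\epsilon^{\,j}\Bigr)1\{\varrho_\epsilon>0\},
$$
where the $g_j$ are chosen successively by (20). The boundary of the support is the graph of $\|x\|^2/2+\epsilon\chi(x)$.

The $g_j$ are smooth in $(\epsilon,x)$. By induction they vanish when $\epsilon=0$, and also wherever $\chi$ is locally constant, because small caps then see only a vertical translate of $f_*$. Hence the factor in parentheses is $1+O(\epsilon)$. Furthermore, for $\epsilon\ge0$ we have $f_\epsilon=f_*$ outside $U=\{\|x\|\le1,\ 0\le z\le1\}$, and
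$$
f_\epsilon(x,y)=f_*(x,y-\epsilon)\qquad\text{if }\|x\|<1/2,\ z\le1/2. \tag{21}
$$

Let $I_\epsilon(p,t)$ be the $f_\epsilon$-mass cut off by raising the tangent plane over $p\in\mathbb R^{d-1}$ by $t$. There is $t_0\in(0,1]$ such that, for $\|p\|\le3$ and $t\le t_0$,
$$
I_\epsilon(p,t)=t^\alpha\{c_\epsilon(p)+O(\epsilon t^J)\},\qquad c_\epsilon(p)=c_*+O(\epsilon). \tag{22}
$$
Indeed, the coefficients of $t,\dots,t^{J-1}$ have been removed. The $2J$th derivative of $B$ in its second argument is smooth and vanishes at $\epsilon=0$, so it is $O(\epsilon)$. Note also that $c_\epsilon(p)=c_*$ for $\|p\|\ge1$.

We next bound the divergence
$$
\mathcal K_\epsilon=\int\{f_\epsilon\log(f_\epsilon/f_*)-f_\epsilon+f_*\},\qquad\epsilon>0.
$$
On $2\epsilon\le z\le1$ we have $f_\epsilon/f_*=1+O(\epsilon/z)$. Since $r\log r-r+1\le(r-1)^2$, this region contributes $O(\epsilon^2\int_{2\epsilon}^1z^{a-3}dz)$. On $z\le2\epsilon$, wherever $f_\epsilon>0$,
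$$
\log(f_\epsilon/f_*)\le C+C\log(2\epsilon/\varrho_\epsilon).
$$
Integration in $\varrho_\epsilon$ shows that this region contributes $O(\epsilon^a)$. Therefore
$$
\mathcal K_\epsilon=O(\epsilon^\kappa)\ \text{ if }a\ne2,\qquad \mathcal K_\epsilon=O(\epsilon^2\log(1/\epsilon))\ \text{ if }a=2. \tag{23}
$$

*Step 3: infinitely many indentations.* Let $0<\tau_i\le16^{-i-4}$, $i\ge1$, be such that all $\epsilon_i=\tau_i^\beta$ are below a sufficiently small constant. On the part of the first coordinate axis between $2^{-i}$ and $\frac32\,2^{-i}$, choose a set $V_i$ of $N_i\ge\tau_i^{-1/4}$ points at mutual distances at least $2\sqrt{\tau_i}$. The balls of radius $10\sqrt{\tau_i}$ around the points of $V_i$ do not meet the corresponding balls for any other index.

For $\mathbf v=(v_i)\in\prod_iV_i$, define $F_{\mathbf v}$ by replacing $F_0$ on each set $A_{v_i,\tau_i}U$ with
$$
\tau_i^{a-1}f_{\epsilon_i}\circ A_{v_i,\tau_i}^{-1}.
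$$
These sets are disjoint and lie in $\{y\le1/3\}$. Let $Z_{\mathbf v}=\int F_{\mathbf v}\asymp1$, and let $P_{\mathbf v}$ have density $F_{\mathbf v}/Z_{\mathbf v}$. The modified part of the boundary is the graph of
$$
\phi_{\mathbf v}(x)=\frac{\|x\|^2}2+\sum_i\tau_i^{1+\beta}\chi\Bigl(\frac{x-v_i}{\sqrt{\tau_i}}\Bigr).
$$
This function is $C^2$, with Hessian between $I/2$ and $2I$, so the support is convex. The $i$th indentation has height $\tau_i^{1+\beta}$ and width of order $\sqrt{\tau_i}$. By Taylor's formula, $\phi_{\mathbf v}$ is not $C^s$ for $s>2+2\beta$, as claimed in Remark 1.

We now verify (2), with an $L$ that depends neither on $\mathbf v$ nor on the $\tau_i$. It suffices to consider small heights. Small caps are the same as for $F_0$ unless their point of tangency is $(p,\phi_{\mathbf v}(p))$ with $\|p\|\le1$. For these caps we may use the vertical height $t$, which differs from the Euclidean height by a bounded factor depending only on the direction. Define
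$$
\tilde c(p)=c_{\epsilon_i}\bigl((p-v_i)/\sqrt{\tau_i}\bigr)\quad\text{if }\|p-v_i\|\le\sqrt{\tau_i}\text{ for some }i,
$$
and $\tilde c(p)=c_*$ otherwise.

By the Hessian bound, the cap lies over the ball with center $p$ and radius $2\sqrt t$. Let $\mathcal I$ be the set of indices $i$ for which this ball meets $\{\|x-v_i\|\le\sqrt{\tau_i}\}$. Deleting all other indentations changes neither the cap nor its mass. There are two cases.

Suppose first that $t\le t_0\tau_i$ for some $i\in\mathcal I$. Then $\|p-v_i\|\le3\sqrt{\tau_i}$ and $\mathcal I=\{i\}$. By (22), the mass of the cap is
$$
t^\alpha\{\tilde c(p)+O(\tau_i^\beta(t/\tau_i)^J)\}=t^\alpha\{\tilde c(p)+O(t^\beta)\},
$$
because $J\ge\beta$.

Otherwise $\tau_i<t/t_0$ for all $i\in\mathcal I$, so that $\epsilon_i=O(t^\beta)$ for these indices and $\tilde c(p)=c_*+O(t^\beta)$. In each remaining indentation apply the rescaled change of variable $z\mapsto\varrho_{\epsilon_i}$. It moves points vertically by $O(t^{1+\beta})$, and turns the density into $f_*(1+O(t^\beta))$. The supporting plane with a given slope also differs from that of the paraboloid by $O(t^{1+\beta})$. The mass of the cap is therefore
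$$
c_*\bigl(t+O(t^{1+\beta})\bigr)^\alpha\bigl(1+O(t^\beta)\bigr)=t^\alpha\{\tilde c(p)+O(t^\beta)\}.
$$
Thus $P_{\mathbf v}\in\mathcal P(\alpha,\beta,L)$ for a fixed $L$.

*Step 4: the positions cannot be recovered.* Choose $n_i\uparrow\infty$ along which $\delta_n/\delta_n^*$ is bounded, and put
$$
\tau_i=\eta\,(\delta_{n_i}^*)^{1/(\alpha(1+\beta))},
$$
with $\eta\in(0,1)$ to be fixed. Let the $n_i$ grow fast enough for the requirements of Step 3 to hold for every such $\eta$.

Let $P_{\mathbf v}^{(i)}$ be obtained by omitting the $i$th indentation; it does not depend on $v_i$. If $r$ is the ratio of its normalizing constant to $Z_{\mathbf v}$, then
$$
\mathrm{KL}\bigl(P_{\mathbf v}\,\|\,P_{\mathbf v}^{(i)}\bigr)=\frac{\tau_i^\alpha\mathcal K_{\epsilon_i}}{Z_{\mathbf v}}+1-r+\log r\le C\tau_i^\alpha\mathcal K_{\epsilon_i}.
$$
By (23) and the definition of $\delta_n^*$,
$$
n_i\,\mathrm{KL}\bigl(P_{\mathbf v}\,\|\,P_{\mathbf v}^{(i)}\bigr)\le C\eta^\alpha\log(1/\tau_i)\le\tfrac14\log N_i,
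$$
once $\eta$ is small enough.

Now draw the $v_i$ independently and uniformly from the $V_i$. Given the other coordinates, the mutual information between $v_i$ and a sample of size $n_i$ is at most $\frac14\log N_i$. By Fano's inequality, any guess of $v_i$ from that sample is wrong with probability at least
$$
1-\frac{\frac14\log N_i+\log2}{\log N_i}\ge\frac12. \tag{24}
$$

*Step 5: ratio consistency would recover them.* For a constant $Q\ge2$ and $v\in V_i$, let
$$
\mathbf x_v=\bigl(v,\ \|v\|^2/2+Q\tau_i^{1+\beta}\bigr).
$$
Its vertical distance from the boundary is $e_v=(Q-1\{v=v_i\})\tau_i^{1+\beta}$. By (21), on the region $\{\|x-v\|<\sqrt{\tau_i}/2,\ z\le\tau_i/2\}$ the function $F_{\mathbf v}$ is $f_*$ or a vertical translate of it. We claim that, for all large $i$ and all $\mathbf v$,
$$
D(\mathbf x_v)=c_*e_v^\alpha/Z_{\mathbf v}. \tag{25}
$$
The plane through $\mathbf x_v$ parallel to the tangent plane over $v$ cuts off exactly this probability. By (2), any half-space containing $\mathbf x_v$ with no larger probability cuts off a cap of height $O(e_v)$. That cap has diameter $O(\sqrt{e_v})=o(\sqrt{\tau_i})$, and $z=O(e_v)=o(\tau_i)$ on it. It thus lies in the above region and has probability $c_*t^\alpha/Z_{\mathbf v}$, where its vertical height $t$ is at least $e_v$. This proves (25).

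Since $\tau_i^{\alpha(1+\beta)}=\eta^{\alpha(1+\beta)}\delta_{n_i}^*$, we can fix $Q$ so large that all the depths (25) are at least $\delta_{n_i}$. Define $\varepsilon>0$ by
$$
\frac{1+\varepsilon}{1-\varepsilon}=\Bigl(\frac Q{Q-1}\Bigr)^\alpha .
$$
Let $\hat v_i$ minimize $T_{n_i}(\mathbf x_v)$ over $v\in V_i$. By (25), $\mathcal L_{n_i}(T_{n_i})<\varepsilon$ implies $\hat v_i=v_i$ for large $i$.

We finish with the usual averaging device for lower bounds at a fixed distribution; cf. Antos and Lugosi (1998). By (24) and the reverse Fatou lemma, the average over $\mathbf v$ of
$$
\limsup_{i\to\infty}\mathbb P_{\mathbf v}(\hat v_i\ne v_i)
$$
is at least $1/2$. Hence this quantity is at least $1/2$ for some $\mathbf v$, and $P=P_{\mathbf v}$ has the required property. ∎

**Proof of Corollary 2.** We first show that the union of all caps of height $t$ has probability of order $t^a$. The lower bound follows from (13). For the upper bound, let $x\in K(u,t)$ and put $\ell(\xi)=h(\xi)-\xi^Tx\ge0$. If $v\in\Theta$ and $\|v-u\|\le\sqrt t$, then (12) gives
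$$
\ell(v)\le\ell(v)+\ell(2u-v)\le2\ell(u)+r_2t\le(2+r_2)t .
$$
So the union is covered by $O(t^{-m})$ caps of height $(2+r_2)t$. Together with (2), this yields
$$
P\{x:D(x)<\delta\}\asymp\delta^{a/\alpha}\qquad\text{as }\delta\downarrow0. \tag{26}
$$
A point with $D(x)<1/n$ lies outside the data hull with probability at least $(1-1/n)^n$. This proves the first assertion.

The first inclusion follows from Theorem 2. For the second, suppose $D(x)<(1-\varepsilon)\delta_n$, and choose $u$ with $p_u(u^Tx)<(1-\varepsilon)\delta_n$. Define $w<h(u)$ by
$$
c(u)(h(u)-w)^\alpha=(1-\varepsilon/2)\delta_n .
$$
By (2), $p_u(w)\sim(1-\varepsilon/2)\delta_n$, so $w<u^Tx$ for large $n$. Apply (19) at level $\delta_n/4$. Since $\hat p_u$ is nonincreasing, we obtain $\widehat R_n(x)\le\hat p_u(w)<\delta_n$, simultaneously for all such $x$, with probability tending to one. The last assertion follows from the two inclusions and (26). ∎
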